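# A Maximum Principle Decides Bayes Risk Consistency of the Recursive Kernel Rule with Shrinking Anisotropic Windows

Claude

*Autonomous unpublished manuscript*

Abstract— **The recursive kernel classification rule is studied with bandwidth matrices in place of scalar bandwidths. The kernel is even, bounded, nonnegative, positive at the origin, and either continuous or a window. The volumes of the windows have a divergent sum, and distant observations have negligible weight. It is shown that, under these assumptions, weak and strong Bayes risk consistency for all distributions are both equivalent to a uniform maximum principle for the partial sums of the kernels. If the principle fails, the error probability can be arbitrarily close to one along a subsequence while the Bayes risk is zero. In dimension at least two, this can happen for the Gaussian kernel with aspect ratios growing arbitrarily slowly, and for the Euclidean window with nonincreasing coordinatewise bandwidths. Explicit necessary and sufficient conditions are derived for two classes of coordinatewise bandwidths.**

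## I. Introduction

A classification rule is Bayes risk consistent (BRC) if its probability of error approaches the Bayes risk. After Stone [16], the ordinary kernel rule was proved to be BRC for all distributions by Devroye and Wagner [2] and by Spiegelman and Sacks [14]; see also Devroye and Krzyżak [1]. The covering argument behind these results is unaffected by a linear change of variables. Thus the shape of the window may vary with the sample size.

The recursive rule, in which each observation keeps the bandwidth it received on arrival, was examined by Devroye and Wagner [3] for densities and by Krzyżak and Pawlak [11] for arbitrary distributions. Greblicki and Pawlak [6] proved weak and strong BRC for all distributions under only two conditions on a scalar bandwidth, and gave a converse. The volumes of the windows must have a divergent sum, and wide windows must contribute a vanishing share of it. The bandwidths may otherwise oscillate freely. Further results for scalar bandwidths, and sufficient conditions for general sequences of kernels, can be found in Krzyżak [10], Györfi, Kohler, and Walk [9], and Györfi *et al.* [8]. Stone's conditions on general weights [16] characterize regression consistency with unbounded responses, and are given as sufficient conditions for classification.

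We ask how far the theorem of [6] extends when the shape of the window changes along with its size. For kernels and bandwidths as in Section II, weak and strong BRC remain equivalent. The two conditions, however, are no longer sufficient, even if one merely uses a separate bandwidth for each coordinate. The missing condition is exactly the bounded maximum principle of potential theory, which Ugaheri [17] established for radially nonincreasing kernels. For such kernels with scalar bandwidths it holds automatically.

We evaluate the condition in two cases. For compactly supported unimodal product kernels, the usable families of coordinatewise bandwidths are, after rounding and near the origin, the finite unions of chains. For truncated random perturbations of a power sequence, it becomes a moment condition. To our knowledge, neither these characterizations nor the resulting counterexamples have appeared before.

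## II. Classification Rule

Let $(\theta,X),(\theta_1,X_1),(\theta_2,X_2),\dots$ be independent and identically distributed in $\{1,\dots,M\}\times R^d$, $M\ge2$. Write $\mu$ for the law of $X$, and $r_m(x)=P\{\theta=m\mid X=x\}$. Given a kernel $K$ and invertible $d\times d$ matrices $H_1,H_2,\dots$, put

$$K_i(x)=K(H_i^{-1}x),\qquad G_n=\sum_{i=1}^nK_i,\qquad v(i)=|\det H_i|,\qquad s_n=\sum_{i=1}^nv(i).$$

The rule $\psi_n$ assigns $x$ to a class with the largest score

$$W_{m,n}(x)=\sum_{i=1}^nI_{\{\theta_i=m\}}K_i(x-X_i).$$

Equivalently, it maximizes $\hat r_{m,n}=W_{m,n}/\sum_lW_{l,n}$, where $0/0=0$.

Let $L_n$ be the probability that $\psi_n(X)\ne\theta$, given the first $n$ observations, and let $R^*$ be the Bayes risk. Weak and strong BRC mean that $L_n\to R^*$ in probability and almost surely. We call the rule *universally BRC* if it is strongly BRC for every distribution of $(\theta,X)$.

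Throughout, $\|\cdot\|$ is the $l_\infty$ norm, $B=\{\|x\|\le1\}$, and $C$ denotes finite constants. A diagonal $H_n$ with positive entries is identified with the vector $h(n)=(h_1(n),\dots,h_d(n))$. Vectors are divided and compared coordinatewise.

We assume that, for some $c>0$ and $0<r_0\le1$,

$$K(-x)=K(x),\qquad cI_{\{\|x\|\le r_0\}}\le K(x)\le1, \tag{1}$$

and that

$$K\text{ is continuous, or is the indicator of the closed unit ball of some norm.} \tag{2}$$

The window, quadratic, exponential, and Gaussian kernels listed in [6] all qualify. The bandwidths satisfy

$$\sup_n\|H_n\|<\infty,\qquad s_n\to\infty, \tag{3}$$

$$\tau_n(\rho):=\sup_{\|x\|\ge\rho}G_n(x)=o(s_n),\quad\text{all }\rho>0. \tag{4}$$

For bounded scalar bandwidths, (3) and (4) follow from the assumptions of [6]. For a compactly supported kernel, they hold whenever $\|H_n\|\to0$ and $s_n\to\infty$.

Measures are finite and nonnegative, and $|\sigma|$ is the total mass of $\sigma$. A measure is called *discrete* if its support is finite. The potential of $\sigma$ with respect to a function $G$ is $G\sigma(x)=\int G(x-y)\,\sigma(dy)$. Define

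$$\Gamma(G)=\sup\{G\sigma(0):\ \sigma\text{ discrete on }B,\ G\sigma\le1\text{ on }\operatorname{supp}\sigma\}. \tag{5}$$

This is the constant in the local maximum principle. It measures how much a potential can exceed its largest value on the support of the measure. Define also

$$J(G)=\inf E\,\frac{G(Z-Z')}{G(Z)}, \tag{6}$$

where $Z,Z'$ are independent and have a common discrete law on $B\cap\{G>0\}$.

## III. Main Result

*Theorem 1:* Under (1)–(4), the following are equivalent:

a) the rule is weakly BRC for all distributions of $(\theta,X)$;

b) the rule is strongly BRC for all distributions of $(\theta,X)$;

c) $\sup_n\Gamma(G_n)<\infty$;

d) $\inf_nJ(G_n)>0$.

If they fail, then for every $\epsilon\in(0,1)$ there are a compactly supported two-class distribution and a nonrandom sequence $n_1<n_2<\cdots$ such that

$$R^*=0\quad\text{and}\quad\liminf_{k\to\infty}L_{n_k}\ge1-\epsilon\ \text{ almost surely.}$$

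Condition d) explains why no such hypothesis is needed in [6]. Suppose that $G$ is a nonincreasing function of a norm. As in [16], divide $R^d$ into $N$ cones so narrow that, for $z,z'$ in one cone with $z'$ no longer than $z$, the vector $z-z'$ is no longer than $z$. The pair $(Z,Z')$ is in this position with probability at least $1/(2N)$. Hence $J(G)\ge1/(2N)$.

We turn to coordinatewise bandwidths. Round each coordinate of a bandwidth vector up to an integer power of $2$. We say that $\mathcal H\subset(0,\infty)^d$ has *finite width at the origin* if, for some $\epsilon>0$, the sets of pairwise incomparable rounded vectors from $\mathcal H\cap(0,\epsilon)^d$ have bounded cardinality.

*Theorem 2:* Let $K(x)=\prod_j\kappa(x_j)$ or $K(x)=\kappa(\|x\|)$. Here $\kappa$ is even, nonincreasing on $[0,\infty)$, zero outside $[-1,1]$, and either continuous with $\kappa(0)=1$ or equal to $I_{[-1,1]}$. The rule is universally BRC for every sequence in $\mathcal H$ with $\|h(n)\|\to0$ and $s_n\to\infty$ if and only if $\mathcal H$ has finite width at the origin.

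Finite unions of chains are also the dividing line in Stokolos' theorem [15] on differentiation of Lebesgue integrals by rectangles in the plane.

In the next theorem the bandwidths are drawn at random, independently of the data, and then held fixed. We need the tail condition

$$K(x)\le C\|x\|^{-\beta}\quad\text{for some }\beta>d. \tag{7}$$

*Theorem 3:* Let $K$ satisfy (1), (2), and (7). Let $0<\alpha<1/d$, and let $1\le b_n\to\infty$ with $b_n=n^{o(1)}$. Let $A(1),A(2),\dots$ be independent copies of a random vector $A\in(0,\infty)^d$ with $E\prod_jA_j<\infty$. Put $h(n)=n^{-\alpha}\tilde A(n)$, where $\tilde A(n)$ is obtained by moving each coordinate of $A(n)$ to the nearest point of $[1/b_n,b_n]$. Then (3) and (4) hold almost surely. If

$$E\prod_{j=1}^d(1+A_j)<\infty, \tag{8}$$

almost every bandwidth sequence gives a universally BRC rule. If (8) fails, almost none does.

In the plane, (8) says that a rectangle with sides $A_1,A_2$ has finite mean perimeter in addition to finite mean area.

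*Corollary 1:* Let $d\ge2$, let $K$ and $\alpha$ be as in Theorem 3, and let $b_n\ge1$ be any nondecreasing sequence. The rule is universally BRC for all bandwidths satisfying

$$\prod_jh_j(n)=n^{-\alpha d},\qquad 1/b_n\le n^\alpha h_j(n)\le b_n,\quad j=1,\dots,d,$$

if and only if $\{b_n\}$ is bounded.

The norms $l_2$ and $l_\infty$ are interchangeable in [6]. With coordinatewise bandwidths they are not.

*Theorem 4:* Let $d\ge2$. Consider bandwidths such that each $h_j(n)$ is nonincreasing in $n$ and tends to zero, and $s_n\to\infty$. With the $l_\infty$ window kernel, the rule is universally BRC for every such sequence. With the $l_2$ window kernel, there is such a sequence for which it is not.

Every failure asserted in Theorems 2–4 and Corollary 1 has the strong form stated in Theorem 1. Two remarks, verified below, locate its cause.

*Remark 1:* If (1) holds, $K$ is integrable, $\|H_n\|\to0$, and $s_n\to\infty$, then the rule is strongly BRC whenever $X$ has a density. The examples therefore separate density-free from distribution-free BRC.

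*Remark 2:* The ordinary kernel rule uses $H_n$ for all $n$ observations. With the kernels and bandwidths of Corollary 1 and $b_n=n^{o(1)}$, it is weakly BRC for all distributions. The failure there is thus due to recursion.

## IV. Proof of Theorems

Put $D_n=G_n\mu$ and $\bar r_{m,n}=G_n(r_m\mu)/D_n$. The functions $D_n$ increase with $n$, so Lemma 2 (see the Appendix) gives $D_n\to\infty$ almost everywhere (a.e.) with respect to $\mu$.

We remove the random error as in [6]. The $i$th term of $W_{m,n}(x)$ has variance at most $D_i(x)-D_{i-1}(x)$, and $\sum_i(D_i-D_{i-1})/D_i^2<\infty$. Kolmogorov's strong law gives $(W_{m,n}-EW_{m,n})/D_n\to0$ almost surely wherever $D_n\to\infty$. By Fubini's theorem, with probability one,

$$\hat r_{m,n}-\bar r_{m,n}\to0\quad\text{a.e.} \tag{9}$$

Recall that $0\le L_n-R^*\le\sum_m\int|\hat r_{m,n}-r_m|\,d\mu$. By bounded convergence, the rule is strongly BRC as soon as

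$$\bar r_{m,n}\to r_m\ \text{ in }\mu\text{-measure},\qquad m=1,\dots,M. \tag{10}$$

In Theorem 1, b) implies a), and c) is equivalent to d) by Lemma 1. It remains to derive (10) from c), and to construct the stated distribution when c) fails.

### Sufficiency

*Theorem 1.* Let $\Gamma=\sup_n\Gamma(G_n)<\infty$. It suffices to prove (10) on each cube $Q$ of side $1/2$. Let $Q'$ be the concentric cube of side $1$.

Given $\epsilon>0$, choose a uniformly continuous $f$ with $\int|r_m-f|\,d\mu\le\epsilon^2$. Choose $0<\rho\le1/4$ so that $|f(x)-f(y)|\le\epsilon$ for $\|x-y\|\le\rho$. Let $\nu$ be the restriction of $|r_m-f|\mu$ to $Q'$. Splitting the integral that defines $\bar r_{m,n}(x)$ at distance $\rho$ from $x$, we obtain, a.e. on $Q$,

$$|\bar r_{m,n}-r_m|\le\epsilon+|r_m-f|+\frac{G_n\nu}{D_n}+\frac{\tau_n(\rho)}{D_n}.$$

The second term exceeds $\epsilon$ on a set of measure at most $\epsilon$. By Lemma 1 c), applied to $\mu|_Q$ and $\nu/\epsilon$, the third exceeds $\epsilon$ on a subset of $Q$ of measure at most $\Gamma\epsilon$. By Lemma 2 and (4), the integral of the fourth over $Q$ tends to zero. Therefore

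$$\limsup_n\mu\{x\in Q:|\bar r_{m,n}(x)-r_m(x)|>4\epsilon\}\le(1+\Gamma)\epsilon,$$

and (10) follows.

*Theorem 2.* By Dilworth's theorem [4], a finite partially ordered set with no more than $w$ pairwise incomparable elements is a union of $w$ chains. Only finitely many $h(i)$ lie outside $(0,\epsilon)^d$. Hence $\{1,\dots,n\}$ splits into a bounded number of sets, on each of which the rounded bandwidths form a chain. Definition (5) gives $\Gamma(G+G')\le\Gamma(G)+\Gamma(G')$. By Lemma 1, it is therefore enough to bound $J(G)$ from below for $G=\sum_{i\in I}K_i$, where $I$ is one of these sets.

For $x$ with $G(x)>0$, let $\ell(x)$ be the smallest rounded bandwidth among those $i\in I$ with $K_i(x)>0$. Then $x/\ell(x)\in B$, and $h(i)\ge\ell(x)/2$ for all such $i$. Partition $B$ into $N=N(d,r_0)$ cells, each of diameter at most $r_0/4$ and contained in a closed orthant.

Suppose that $x/\ell(x)$ and $x'/\ell(x')$ lie in the same cell and that $\ell(x')\le\ell(x)$. Fix $i\in I$ with $K_i(x)>0$, and a coordinate $j$. If $|x'_j|/\ell_j(x')\le r_0/2$, then $|x'_j|\le r_0h_j(i)$. Otherwise

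$$\frac{|x_j|}{\ell_j(x)}\ge\frac{|x'_j|}{\ell_j(x')}-\frac{r_0}4\ge\frac{|x'_j|}{2\ell_j(x')},$$

so $|x'_j|\le2|x_j|$. Since $x_jx'_j\ge0$, in both cases

$$|x_j-x'_j|\le\max\{|x_j|,\,r_0h_j(i)\}.$$

Thus $K_i(x-x')\ge\kappa(r_0)^dK_i(x)$, and consequently $G(x-x')\ge\kappa(r_0)^dG(x)$.

Independent identically distributed $Z,Z'$ determine the same cell with probability at least $1/N$. The vectors $\ell(Z),\ell(Z')$ are always comparable. By symmetry, $J(G)\ge\kappa(r_0)^d/(2N)$.

This also proves the first assertion of Theorem 4, because a nonincreasing sequence remains a chain after rounding.

*Theorem 3.* As $K$ is bounded, we may decrease $\beta$ so that $d<\beta<1/\alpha$. We have

$$K(x)\le C\min(1,\|x\|^{-\beta})=C\int_1^\infty I_{\{\|x\|\le t\}}\,\beta t^{-\beta-1}dt. \tag{11}$$

Since $b_n\to\infty$, the proportion of $i\le n$ with $\tilde A(i)\ne A(i)$ tends to zero almost surely. Hence, for each bounded Borel function $f$,

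$$\frac1n\sum_{i=1}^nf(\tilde A(i))\to Ef(A)\quad\text{almost surely.} \tag{12}$$

Summation by parts shows that, for $0\le\gamma<1$ and finite $y$,

$$\frac1n\sum_{i=1}^ny_i\to y\quad\text{implies}\quad\frac1n\sum_{i=1}^n(n/i)^\gamma y_i\to\frac y{1-\gamma}. \tag{13}$$

Choose $\delta>0$ with $P\{\min_jA_j\ge\delta\}>1/2$. Almost surely, for large $n$, at least $n/2$ indices $i\le n$ satisfy $\min_jh_j(i)\ge\delta n^{-\alpha}$. Thus $s_n\ge\delta^dn^{1-\alpha d}/2$. On the other hand, $\|h(n)\|\le n^{-\alpha}b_n\to0$, and

$$\tau_n(\rho)\le C\rho^{-\beta}\sum_{i=1}^n(i^{-\alpha}b_i)^\beta\le n^{1-\alpha\beta+o(1)}.$$

This proves (3) and (4).

Partition $R^d$ into cubes of side $r_0\delta n^{-\alpha}$. For large $n$, we have $G_n(x-y)\ge cn/2$ whenever $x,y$ share a cube. A measure $\sigma$ admissible in (5) for $G_n$ therefore gives each cube mass at most $2/(cn)$. For $t\ge1$, the box $\{\|x/h(i)\|\le t\}$ meets at most

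$$Ct^d(n/i)^{\alpha d}\prod_j(1+A_j(i))$$

cubes. Integrating as in (11), we find

$$\Gamma(G_n)\le\frac Cn\sum_{i=1}^n(n/i)^{\alpha d}\prod_j(1+A_j(i)).$$

Under (8), the right side is almost surely bounded, by the strong law and (13). Theorem 1 now applies.

The same computation works for any deterministic vectors $A(i)=i^\alpha h(i)$ whose coordinates are bounded away from zero and infinity. This proves sufficiency in Corollary 1.

*Remarks 1 and 2.* The derivation of (9) did not use (2) or (4). In the setting of Remark 1, for every integrable $g$,

$$\Big\|\frac{K_i*g}{v(i)}-g\int K\Big\|_{L_1}\le\int K(u)\,\|g(\cdot-H_iu)-g\|_{L_1}\,du\to0.$$

Hence $G_n*g/s_n\to g\int K$ in $L_1$. Taking for $g$ the densities of $\mu$ and $r_m\mu$ gives (10).

For Remark 2, replace $G_n$ by $nK_n$ and $s_n$ by $nv(n)$. Lemma 2 still applies, and (4) follows from (7). A measure admissible in (5) gives mass at most $1/(cn)$ to every translate of $H_n[0,r_0)^d$. Summing over a tiling by these translates and using (7), we get $\sup_n\Gamma(nK_n)<\infty$. So (10) follows as above. Finally, $\operatorname{var}W_{m,n}\le D_n$ and $D_n\to\infty$ in measure, so Chebyshev's inequality gives weak BRC.

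### Necessity

*Theorem 1.* Suppose that c) fails. Each $\Gamma(G_n)$ is finite by Lemma 2, so $\limsup_n\Gamma(G_n)=\infty$. We combine finite configurations at ever smaller scales into one measure, following a pattern familiar from differentiation theory (see [13]).

We shall choose integers $n_k$, positive numbers $\rho_k,\delta_k$, and independent random vectors $Y_k$ with discrete laws $\pi_k$. Write $T_k=Y_1+\dots+Y_k$, and start with $T_0=0$, $n_0=0$, and $\rho_0=\delta_0=1$.

At stage $k$, take $\rho_k\le\min(\rho_{k-1}/2,\delta_{k-1}/4)$ so small that distinct values of $T_{k-1}$ are at least $5\rho_k$ apart. Let $q_k$ be the mass of the smallest atom of $T_{k-1}$. With $C_0$ from Lemma 2, choose $n=n_k>n_{k-1}$ such that

$$\tau_n(\rho_k)\le4^{-k}q_ks_n,\qquad\Gamma(G_n)>C_0+4^k. \tag{14}$$

Lemma 1 a) supplies a discrete $\lambda$ on $B$ with $|\lambda|>C_0+4^k$ and $G_n\lambda\le G_n$ on its support. Delete the atoms at which $G_n\le s_n$. Their total mass is at most $s_n\int_Bd\lambda/G_n\lambda\le C_0$. Normalize the rest to a probability measure $\pi$. At each atom $z$ of $\pi$,

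$$G_n(z)>s_n,\qquad G_n\pi(z)\le4^{-k}G_n(z).$$

The first inequality and (14) give $\|z\|<\rho_k$. The second gives $\pi(\{z\})\le4^{-k}/c$, since $G_n(0)\ge cn$ and $G_n\le n$.

We need these inequalities in neighborhoods of the atoms. If $K$ is continuous, let $\pi_k=\pi$. If $K$ is a window, let $\pi_k$ be the image of $\pi$ under $z\mapsto tz$, with $t<1$ close to $1$. An atom belonging to a closed window then moves into its interior, while a difference of atoms lying outside a window stays outside. In either case, there are $\delta_k>0$ and numbers $g_z>s_n$, $z\in\operatorname{supp}\pi_k$, such that

$$G_n(z+w)\ge g_z/2,\qquad G_n\pi_k(z+w)\le2\cdot4^{-k}g_z\qquad\text{for }\|w\|\le\delta_k. \tag{15}$$

This completes stage $k$.

The sum $T=\sum_kY_k$ is bounded. Its law has no atoms, because an atom of $T$ cannot be heavier than the heaviest atom of any $Y_k$. Give class 1 the prior probability $1-\epsilon$ and the law of $T$. Give class 2 the prior probability $\epsilon$ and the law $\sum_{k\ge1}2^{-k}\operatorname{Law}(T_{k-1})$. The second law is carried by a countable set, so $R^*=0$.

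Let $x$ be a possible value of $T$. Write $x=y+z+w$, where $y,z,w$ are the corresponding values of $T_{k-1}$, $Y_k$, and $T-T_k$. Put $q=P\{T_{k-1}=y\}\ge q_k$ and $n=n_k$. We always have

$$\|T-T_{k-1}\|\le2\rho_k,\qquad\|T-T_k\|\le2\rho_{k+1}\le\delta_k/2.$$

In particular, $T_{k-1}\ne y$ implies $\|x-T\|\ge\rho_k$. By (14) and (15),

$$EW_{1,n}(x)\le q\,E\,G_n\pi_k\big(z+w-(T-T_k)\big)+\tau_n(\rho_k)\le3\cdot4^{-k}qg_z.$$

The atom of class 2 at $y$ gives

$$EW_{2,n}(x)\ge\epsilon2^{-k}q\,G_n(z+w)\ge\epsilon2^{-k}qg_z/2.$$

Therefore $\bar r_{1,n_k}(x)\le6\cdot2^{-k}/\epsilon\to0$. By (9), with probability one, $\psi_{n_k}(x)=2$ for all large $k$, for almost every $x$ of class 1. Fatou's lemma yields $\liminf_kL_{n_k}\ge1-\epsilon$. Theorem 1 is proved.

*Theorem 2.* We use a staircase of incomparable boxes, a device going back to Bohr and Saks (see [7]). Suppose that $\mathcal H$ does not have finite width at the origin. For any $L\ge2$ and $D>1$, there are $h^1,\dots,h^L\in\mathcal H\cap(0,1/L)^d$ such that

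$$\text{for every ordered pair }p\ne q,\quad h^p_j\ge Dh^q_j\ \text{ for some }j. \tag{16}$$

Indeed, fix an integer $m$ with $2^{m-1}\ge D$. A sufficiently large set of pairwise incomparable rounded vectors contains $L$ whose vectors of binary exponents are congruent modulo $m$. The corresponding members of $\mathcal H$ satisfy (16).

Put $K^p(x)=K(x/h^p)$ and $\bar G=\sum_pK^p$. Let the $p$th group consist of the points

$$r_0\Big(\frac12+\frac a{2L^2}\Big)h^p,\qquad a=1,\dots,L^2.$$

Let $\sigma$ give mass $L^{-2}$ to each point of each group. Then $|\sigma|=L$ and $\bar G\sigma(0)\ge cL$.

Take $D$ large in terms of $L$ and $r_0$, and let $x$ belong to group $p$. By (16), $K^p(x-x')=0$ for every $x'$ in another group. Hence $K^p\sigma(x)\le1$.

For $q\ne p$, choose $j$ as in (16). If $K^q(x-x')>0$, then

$$|x'_j-x_j|\le h_j^p/D\le2x_j/(r_0D).$$

The $j$th coordinates of two points in one group differ by a factor of at least $1+1/(2L^2)$. So at most one point of each group contributes to $K^q\sigma(x)$, and $K^q\sigma(x)\le1/L$. Altogether, $\bar G\sigma\le2$ on $\operatorname{supp}\sigma$.

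Build the bandwidth sequence in stages $L=2,3,\dots$. If $n'$ terms have been chosen, append $N$ copies of $h^1,\dots,h^L$. Take $N\ge n'L$ so large that the added volumes sum to at least one. At the end of the stage, $G_n\sigma\le n'L+2N\le3N$ on the support, whereas $G_n\sigma(0)\ge cLN$. Thus $\Gamma(G_n)\ge cL/3$. The sequence satisfies $\|h(n)\|\to0$ and $s_n\to\infty$, and Theorem 1 completes the proof.

*Theorem 3.* Suppose that (8) fails. Choose $S\subset\{1,\dots,d\}$, minimal under inclusion, with $E\prod_{j\in S}A_j=\infty$. This set is nonempty and proper. Let $\Lambda$ be the set of integer vectors vanishing outside $S$. Let $e$ have coordinates $0$ on $S$ and $1$ elsewhere. Define

$$g(u)=P\{\|u/A\|\le1\},$$

$$g^+(u)=E\min(1,\|u/A\|^{-\beta})=\int_1^\infty g(u/t)\,\beta t^{-\beta-1}dt.$$

Both functions are nonincreasing in each $|u_j|$ and vanish at infinity. By (1) and (11)–(13), for every fixed $u$, almost surely,

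$$cg(u)\le\liminf_n\frac{G_n(r_0n^{-\alpha}u)}n\le\limsup_n\frac{G_n(r_0n^{-\alpha}u)}n\le Cg^+(u). \tag{17}$$

We need three estimates. First, as the integer $U$ tends to infinity,

$$\Sigma(U):=\sum_{z\in\Lambda,\ \|z\|\le U}g(z)=E\prod_{j\in S}\big(2\min(\lfloor A_j\rfloor,U)+1\big)\to\infty. \tag{18}$$

Second, for $t\ge1$, an interval of length $2tA_j$ contains at most $3t(2\min(\lfloor A_j\rfloor,U)+1)$ integers from $[-U,U]$. Since $\beta>d$, it follows that

$$\sum_{z\in\Lambda,\ \|z\|\le U}g^+(u-z)\le C_1\Sigma(U)\qquad\text{for all }u\text{ and }U. \tag{19}$$

Third, for $w>0$,

$$\sum_{z\in\Lambda}g^+(z+we)<\infty. \tag{20}$$

To verify (20), note that for $t\ge1$,

$$\sum_{z\in\Lambda}g\Big(\frac{z+we}t\Big)\le E\Big\{\prod_{j\in S}(2tA_j+1)\prod_{j\notin S}I_{\{tA_j\ge w\}}\Big\}.$$

Expand the first product. By minimality of $S$, the terms corresponding to proper subsets of $S$ have expectation $O(t^d)$. In the remaining term, bound each indicator by $tA_j/w$ and use $E\prod_jA_j<\infty$. This term is also $O(t^d)$. Integration against $\beta t^{-\beta-1}dt$ gives (20).

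We now construct discrete measures

$$\sigma_k=\frac1{\Sigma(U'_k)}\sum_{z\in\Lambda,\ U_k<\|z\|\le U'_k}\delta_{z+w_ke},$$

where $\delta_x$ denotes the unit mass at $x$, $w_0=1$, and $0<w_k\le w_{k-1}/2$. Given $\sigma_1,\dots,\sigma_{k-1}$, choose $U_k$ so large that

$$g^+(\sigma_1+\dots+\sigma_{k-1})(u)\le1\qquad\text{for }\|u\|>U_k,$$

and that, for every earlier atom $z'+w_le$,

$$\sum_{z\in\Lambda,\ \|z\|>U_k}g^+(z'-z+w_le/2)\le2^{-k}.$$

The latter is possible by (20). By (18), choose $U'_k$ with $\Sigma(U'_k)\ge2\Sigma(U_k)$. Since $g(z+we)\to g(z)$ as $w\downarrow0$, we can then take $w_k$ so small that $g\sigma_k(0)\ge1/4$. As $\Sigma\ge1$ and $w_l-w_k\ge w_l/2$ for $l<k$, we have $g^+\sigma_k\le2^{-k}$ at all earlier atoms.

Together with (19), these bounds show that $\sigma=\sigma_1+\dots+\sigma_L$ satisfies

$$g\sigma(0)\ge L/4,\qquad g^+\sigma\le C_1+2\ \text{ on }\operatorname{supp}\sigma.$$

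For large $n$, the image of $\sigma$ under $u\mapsto r_0n^{-\alpha}u$ is carried by $B$. Apply (17) to the finitely many atoms of $\sigma$ and to their differences. Almost surely,

$$\liminf_n\Gamma(G_n)\ge\frac{cL}{4C(C_1+2)}.$$

Since $L$ is arbitrary, $\Gamma(G_n)\to\infty$ almost surely, and Theorem 3 follows from Theorem 1.

For necessity in Corollary 1, replace $b_n$ by $\min(b_n,\log(n+2))$. Take $A=(\xi,1/\xi,1,\dots,1)$ with $\xi\ge1$ and $E\xi=\infty$. Truncation preserves the product of the coordinates, so almost every realization is a sequence of the required kind.

*Theorem 4.* Let $K$ be the $l_2$ window and fix $L\ge2$. For a large $D$, let $K^k$ be the kernel with bandwidth $(D^{-k},1,\dots,1)$. Put

$$\bar G=\sum_{k=1}^LL^kK^k,\qquad p=\sum_{k=1}^LL^k.$$

For each $k$, fix $p$ distinct numbers $y\in[5^{k-L-1},\,2\cdot5^{k-L-1}]$, not depending on $D$. Let the $k$th group consist of the corresponding points

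$$x=\big(D^{-k}\sqrt{1-y^2},\,y,\,0,\dots,0\big).$$

Let $\lambda$ give mass $1/p$ to each point of each group, so that $|\lambda|=L$.

Let $x$ be in group $k$. Then $K^k(x)=1$, so $\bar G(x)\ge L^k$. We bound the contribution of each $K^m$ to $\bar G\lambda(x)$ for large $D$.

The indices $m<k$ contribute at most $L\sum_{m<k}L^m\le2L^k$.

For $m>k$, every atom $x'\ne x$ satisfies $D^m|x_1-x'_1|\to\infty$ as $D\to\infty$. Only $x$ itself counts, and these indices contribute at most $1$ in total.

For $m=k$, an atom $x'$ of an earlier group satisfies $D^k|x_1-x'_1|\to\infty$. An atom of a later group has second coordinate $y'\ge5y/2$, whence

$$D^{2k}(x_1-x'_1)^2+(y-y')^2\to1-y^2+(y'-y)^2>1.$$

So only group $k$ counts, and the contribution is at most $L^k$. Altogether, $\bar G\lambda\le4\bar G$ on $\operatorname{supp}\lambda$.

Again proceed in stages $L=2,3,\dots$. After $n'$ terms have been chosen, rescale the above points and bandwidths by a common factor smaller than $1/L$ and than all bandwidth coordinates used so far. Append the $k$th bandwidth $NL^k$ times, in the order $k=1,\dots,L$. Take $N\ge n'L$ so large that the added volumes sum to at least one.

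Every coordinate of the resulting sequence is nonincreasing and tends to zero, and $s_n\to\infty$. At the end of stage $L$, we have $G_n\lambda\le n'L+4N\bar G\le5G_n$ on $\operatorname{supp}\lambda$. Lemma 1 a) gives $\Gamma(G_n)\ge L/5$, and Theorem 1 completes the proof. ∎

## Appendix

The first lemma rests on Gauss' variational method, which is classical in potential theory (see Fuglede [5]). The weak-type inequality in part c) is known for symmetric kernels satisfying the bounded maximum principle; see Quinn and Verbitsky [12]. We prove the local version needed here.

*Lemma 1:* Let $G$ be a bounded, even, nonnegative Borel function with $G(0)>0$ and $\Gamma=\Gamma(G)<\infty$.

a) $\Gamma$ is the supremum of $|\lambda|$ over all discrete $\lambda$ on $B$ such that $G\lambda\le G$ on $\operatorname{supp}\lambda$.

b) $1/(4\Gamma)\le J(G)\le1/\Gamma$.

c) If $\mu$ and $\nu$ are carried by one cube of side $1$, then $\mu\{G\nu>G\mu\}\le\Gamma|\nu|$.

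*Proof:* Given a finite set $F$ and a function $f$ on it, minimize

$$\frac12\int G\sigma\,d\sigma-\int f\,d\sigma$$

over the measures on $F$. A minimizer exists, because $\int G\sigma\,d\sigma\ge G(0)\sum_x\sigma(\{x\})^2$. Since $G$ is even, the first-order conditions are

$$G\sigma\ge f\ \text{ on }F,\qquad G\sigma=f\ \text{ on }\operatorname{supp}\sigma. \tag{21}$$

a) Given $\lambda$ as in the statement, let $\sigma$ solve (21) for $F=\operatorname{supp}\lambda$ and $f=1$. Then

$$|\lambda|\le\int G\sigma\,d\lambda=\int G\lambda\,d\sigma\le\int G\,d\sigma=G\sigma(0)\le\Gamma.$$

Conversely, given $\sigma$ admissible in (5), let $\lambda$ solve (21) for $F=\operatorname{supp}\sigma$ and $f=G$. Then $G\lambda=G$ on $\operatorname{supp}\lambda$, and

$$G\sigma(0)\le\int G\lambda\,d\sigma=\int G\sigma\,d\lambda\le|\lambda|.$$

b) If $\lambda\ne0$ is as in a), the law $\lambda/|\lambda|$ gives the expectation in (6) a value of at most $1/|\lambda|$. Hence $J\le1/\Gamma$. Conversely, let a law $\pi$ give the value $a>0$. By Markov's inequality, the set $F=\{G\pi\le2aG\}$ has $\pi(F)\ge1/2$. The measure $\pi|_F/(2a)$ is admissible in a), so $\Gamma\ge1/(4a)$.

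c) First let $\mu$ be discrete, and let $F$ be the set of its atoms at which $G\nu>G\mu$. Let $\sigma$ solve (21) with $f=1$. By (5) and translation, $G\sigma\le\Gamma$ throughout the cube. Hence

$$\mu(F)\le\int G\sigma\,d\mu=\int G\mu\,d\sigma\le\int G\nu\,d\sigma=\int G\sigma\,d\nu\le\Gamma|\nu|.$$

For general $\mu\ne0$, rescale both measures so that $|\mu|=1$. Let $\mu_N$ be the empirical measure of independent $Z_1,\dots,Z_N$ with law $\mu$. By symmetry and the discrete case,

$$P\{G\nu(Z_1)>G\mu_N(Z_1)\}=E\,\mu_N\{G\nu>G\mu_N\}\le\Gamma|\nu|.$$

Since $G\mu_N(Z_1)\to G\mu(Z_1)$ almost surely, Fatou's lemma gives the assertion. ∎

*Lemma 2:* Assume (1) and $\sup_i\|H_i\|<\infty$. There is a constant $C_0$ such that, for every measure $\lambda$, every cube $Q$ of side at most $2$, and every $n$,

$$\int_Q\frac{d\lambda}{G_n\lambda}\le\frac{C_0}{s_n}.$$

In particular, $\Gamma(G_n)\le C_0n/s_n$.

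*Proof:* We begin with the covering argument of [2] and [14]. Tile $R^d$ by translates of $H_i[0,r_0)^d$. The tiles have volume $r_0^dv(i)$ and uniformly bounded diameters, so at most $C/v(i)$ of them meet $Q$. On a tile $P$, we have $K_i\lambda\ge c\lambda(P)$. Therefore

$$\int_Q\frac{d\lambda}{K_i\lambda}\le\frac{C_0}{v(i)}.$$

By the Cauchy–Schwarz inequality, $\lambda$-almost everywhere,

$$\frac{s_n^2}{G_n\lambda}\le\sum_{i=1}^n\frac{v(i)^2}{K_i\lambda}.$$

Integration over $Q$ proves the first assertion. A measure $\sigma$ admissible in (5) for $G_n$ thus has $|\sigma|\le C_0/s_n$, and $G_n\le n$ gives the second. ∎
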